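# A logarithmic barrier for discriminant procedures based on separately estimated densities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study nonparametric discrimination between two groups $\Pi_1$ and $\Pi_2$. The label $\theta$ equals $i$ with probability $q_i>0$, and given $\theta=i$ the observation $X\in R^p$ has density $f_i$. The training sample consists of $n$ independent copies of $(X,\theta)$. We write $S_i$ for the sequence of observations from $\Pi_i$ and $n_i$ for its length. Let it cost $\gamma>0$ to misclassify a member of $\Pi_1$, and $1$ to misclassify a member of $\Pi_2$. The expected cost of misclassification (ECM) takes its minimum $R^*$ at the Bayes procedure $\theta^*$, which chooses $\Pi_1$ where

$$D(x)=\gamma q_1f_1(x)-q_2f_2(x)\ge 0 .$$

The conditional ECM $L_n$ of a procedure $g$, given the training sample, satisfies

$$L_n-R^*=\int_{\{g\ne\theta^*\}}|D(x)|\,dx. \tag{1.1}$$

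The classical method is to estimate each $f_i$ from $S_i$ and substitute the results in $D$. Wolverton and Wagner [14] did this with kernel estimators. Li [8] used nearest neighbor (N. N.) estimators and obtained $L_n\to R^*$ a.s. for square integrable densities and arbitrary costs. Any $L_1$-consistent estimators give a consistent procedure [4]. When both densities are smooth, the method attains the optimal rate (Marron [9]; see also [5]).

The Bayes procedure, however, depends on the densities only through their ratio. If the ratio has Hölder smoothness $\beta$ and the densities are merely bounded above and below on a cube, the minimax rate is still $n^{-\beta/(2\beta+p)}$, and procedures built from the pooled sample attain it [1], [15]. Direct estimators of the ratio are also known [7], and the advantage of a common bandwidth was noted in [6]. Following Vapnik [13], it is often argued that one should therefore not estimate the two densities separately [12]. We know of no lower bound supporting this advice that holds for all density estimators. The slow convergence of each estimator [3] does not give one, because the two errors may cancel.

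In this paper we determine how far they can cancel. Consider the worst case over the class just described, with sufficiently wide bounds, and let one estimator be applied to each of $S_1$ and $S_2$. For equal costs and $\beta\le1$, a modified N. N. estimator attains the minimax rate. For unequal costs, every estimator leaves an excess ECM of order at least

$$(\log n\cdot\log\log n\cdot\log\log\log n\cdots)^{-2}$$

for infinitely many $n$. This order is exact for every $\beta$ and $p$, if any nonnegative statistic is admitted as an estimator. Two different estimators meet the same barrier as soon as they must serve two cost ratios. On a class with unknown location and scale, a lower bound of order $(\log n)^{-2}$ holds for every $n\ge 2$, while the ordinary N. N. vote has a polynomial rate.

We also show that separate estimation can be asymptotically optimal for all distributions, with or without densities. This becomes impossible if the two sample sizes are unrelated.

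## 2. Main Results

We begin with the class of procedures.

**Definition:** A *density estimator* is a measurable function $\hat f(x;S)\in[0,\infty)$ of a point $x$ and a finite sequence $S$ of points. Its *score* is $G(x;S)=m\hat f(x;S)$, where $m$ is the length of $S$. The *plug-in procedure* with estimators $\hat f_1,\hat f_2$ and cost ratio $\gamma$ is

$$g(x)=\begin{cases}1&\text{if }\gamma G_1(x;S_1)\ge G_2(x;S_2),\\ 2&\text{otherwise.}\end{cases}\tag{2.1}$$

Thus $q_i$ is replaced by $n_i/n$, as in [8]. An estimator need not be consistent or integrate to one, and it may be designed for the costs and the class at hand. The only restriction is that it does not see the sample of the other group. Put

$$r=\log\frac{q_1f_1}{q_2f_2},\qquad \eta=\frac{q_1f_1}{q_1f_1+q_2f_2},\qquad \eta_n=\frac{G_1}{G_1+G_2}\quad(0/0=0).$$

Here $\eta$ is the posterior probability of $\Pi_1$ and $\eta_n$ is its plug-in estimate.

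Let $I=[0,1)^p$, $\beta>0$ and $M\ge2$, and let $\|\cdot\|_\beta$ be the usual Hölder norm on $I$ (the Lipschitz norm when $\beta=1$). The class $\mathcal P=\mathcal P(\beta,M)$ consists of the distributions with $X\in I$ and

$$M^{-1}\le q_if_i\le M\ \text{ on } I\quad(i=1,2),\qquad \|r\|_\beta\le M .$$

For a class $\mathcal F$ of distributions we write

$$\Delta_n(\gamma,\mathcal F)=\sup_{\mathcal F}E(L_n-R^*),\qquad\text{and}\qquad \Delta_n^*=\sup_{\mathcal P}E\int_I|\eta_n-\eta|\,dx .$$

Define $\ell(t)=1$ for $0<t\le e$ and $\ell(t)=\ell(\log t)\log t$ for $t>e$. So $\ell(n)$ is the product of those iterated logarithms of $n$ that exceed one, a function also met in unbounded searching [2].

**THEOREM 1:** *Let $\beta>0$ and $\gamma\ne\gamma'$. There are $M_0$ and $c>0$, depending only on $\gamma$ and $\gamma'$, such that for $M\ge M_0$ every pair of density estimators satisfies*

$$\limsup_{n\to\infty}\ \ell(n)^2\max\{\Delta_n(\gamma,\mathcal P),\Delta_n(\gamma',\mathcal P)\}\ge c, \tag{2.2}$$

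$$\limsup_{n\to\infty}\ \ell(n)\,\Delta_n^*\ge c. \tag{2.3}$$

*In particular, if $\hat f_1=\hat f_2$, $\gamma\ne1$ and $M\ge M_0(\gamma,1/\gamma)$, then*

$$\limsup_{n\to\infty}\ \ell(n)^2\Delta_n(\gamma,\mathcal P)>0. \tag{2.4}$$

To attain these orders we average histograms over many mesh sizes. Put

$$T(t)=\int_1^t\frac{du}{u\,\ell(u)},\qquad z_m=T(m)-\tfrac15,$$

and let $j(y)$ be the least integer $j\ge0$ with $T(2^j)\ge y$. Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$, and $N_S(Q)$ the number of terms of $S$ in $Q$. For a sample $S$ of size $m\ge1$ define

$$h(y)=\log\big\{2^{pj(y)}\big(1+N_S(Q_{j(y)}(x))\big)\big\},\qquad V(z)=5\int_{z-1/5}^{z}h(y)\,dy,$$

$$\bar f(x;S)=m^{-1}\exp V(z_m). \tag{2.5}$$

**THEOREM 2:** *Let $\beta>0$ and $M\ge2$.*

(i) *If $\hat f_1=\hat f_2=\bar f$, then $\Delta_n^*=O(\ell(n)^{-1})$.*

(ii) *For each $\gamma\ne1$ there is an estimator, depending on $\gamma$ and $M$ and common to both groups, with $\Delta_n(\gamma,\mathcal P)=O(\ell(n)^{-2})$.*

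The estimator in (ii) serves to show that (2.4) is sharp, and we do not claim that it approximates the density. The next result shows that a single cost ratio can always be accommodated, by different estimators if $\gamma\ne1$. Let $c_1=\gamma$ and $c_2=1$. Let $B(x,\rho)$ be the closed ball, and let $|\cdot|$ denote volume. Put

$$a_i=\min\{\rho>0:\ c_i\rho^{2\beta}N_{S_i}(B(x,\rho))\ge1\},\qquad k_i=\frac1{c_ia_i^{2\beta}},\qquad \hat f_i=\frac{k_i/n_i}{|B(x,a_i)|}, \tag{2.6}$$

with $a_i=\infty$ and $\hat f_i=0$ for an empty sample. This is an N. N. estimator whose number of neighbors is tied to the radius. For $\gamma=1$ it is the same for both groups.

**THEOREM 3:** *If $0<\beta\le1$, the estimators* (2.6) *give $\Delta_n(\gamma,\mathcal P)=O(n^{-\beta/(2\beta+p)})$.*

The upper limits in Theorem 1 cannot be replaced by lower limits, since a histogram whose mesh is frozen over long ranges of sample sizes does well along a subsequence. A common mesh chosen from $n$ also avoids the barrier on $\mathcal P$. Neither device helps when the scale of the data is unknown.

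Let $w(x)=\min(1,\|x\|^{-p-1})$. Let $\mathcal Q=\mathcal Q(M)$ consist of the distributions with $q_1=q_2=1/2$ such that, for some $z\in R^p$ and $\sigma>0$, and for all $x,y$ and $i$,

$$M^{-1}\le\frac{\sigma^pf_i(x)}{w((x-z)/\sigma)}\le M,\qquad |r(x)-r(y)|\le\frac{M\|x-y\|}{\sigma}.$$

**THEOREM 4:** *Let $\gamma\ne\gamma'$. There are $M_1$ and $c>0$, depending only on $p,\gamma,\gamma'$, such that for $M\ge M_1$, every $n\ge2$ and every pair of density estimators,*

$$\max\{\Delta_n(\gamma,\mathcal Q),\Delta_n(\gamma',\mathcal Q)\}\ge c(\log n)^{-2}. \tag{2.7}$$

*If $\hat f_1=\hat f_2$ and $\gamma'=1/\gamma$, the bound holds for $\Delta_n(\gamma,\mathcal Q)$ alone. On the other hand, the cost-weighted vote among the $k\sim\sqrt n$ nearest neighbors in the pooled sample has $E(L_n-R^*)=O(n^{-1/(4p+4)})$ uniformly on $\mathcal Q$.*

Since $n$ is fixed in (2.7), the estimators may depend on it. With unequal costs, a common estimator therefore needs $\exp(c\varepsilon^{-1/2})$ observations to guarantee a small excess ECM $\varepsilon$ on $\mathcal Q$, while the vote needs a power of $1/\varepsilon$. With equal costs and $k=2k'-1$, the vote is the procedure of [8] with $k'$ neighbors in each group.

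Finally, let the groups have arbitrary distributions $\mu_1,\mu_2$ on $R^p$. Formula (1.1) then holds with $\mu_1+\mu_2$ in place of Lebesgue measure. The pooled vote is consistent in this generality (Stone [11]).

**THEOREM 5:** (i) *If $\hat f_1=\hat f_2=\bar f$, then $L_n\to R^*$ a.s. for all $\mu_1,\mu_2$, all $q_1,q_2>0$ and all $\gamma$.*

(ii) *Suppose instead that $q_1,q_2,\gamma$ are known and that $S_1,S_2$ are independent samples of prescribed sizes $n_1,n_2$. Let $x$ be assigned to $\Pi_1$ when $\gamma q_1\hat f_1(x;S_1)\ge q_2\hat f_2(x;S_2)$. For every pair of estimators there are $\mu_1,\mu_2$ for which the mean ECM does not tend to $R^*$ as $\min(n_1,n_2)\to\infty$.*

## 3. The Proofs of the Theorems

We use two lemmas.

**LEMMA 3.1.** *The function $\ell$ is continuous and nondecreasing, and:*

(a) *$\log t\le\ell(t)\le(\log t)^2$ for $t\ge e$, and $\ell(t)/\log t\to\infty$;*

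(b) *$\ell(at)\le a\ell(t)$ for $a\ge1$;*

(c) *$T(e^t)=T(t)+1$ for $t\ge1$, and $T(t^a)-T(t)\to0$ as $t\to\infty$ for each $a>0$.*

*Proof.* Argue by induction over the intervals $[1,e],[e,e^e],\dots$. Continuity and monotonicity are immediate. Since $(\log t)^2\le t$ for $t\ge1$, we get $\ell(t)\le t$ there, and (a) follows.

The function $\epsilon(t)=t\ell'(t)/\ell(t)$ vanishes below $e$, and equals $(1+\epsilon(\log t))/\log t$ a.e. above $e$. Hence $\epsilon\le1$, which gives (b).

The functions $T(e^t)$ and $T(t)+1$ have the same derivative and agree at $1$. So for large $t$ we have $T(t^a)-T(t)=T(a\log t)-T(\log t)$. This tends to $0$ because $\ell\to\infty$. ∎

**LEMMA 3.2.** *Let $U_0,\dots,U_H$ and $U'_1,\dots,U'_H$ be samples. Let $\alpha_\nu,\alpha'_\nu>0$ satisfy $\prod\alpha_\nu=\prod\alpha'_\nu$, with $\alpha_\nu=\alpha'_\nu$ for at least one $\nu$. Suppose that, for each $\nu=1,\dots,H$, the procedure* (2.1) *assigns $x$*

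- *to $\Pi_1$ when the ratio is $\alpha_\nu$ and the samples are $(U_{\nu-1},U'_\nu)$;*
- *to $\Pi_2$ when the ratio is $\alpha'_\nu$ and the samples are $(U_\nu,U'_\nu)$.*

*Then $U_0\ne U_H$. This remains true if, for some values of the ratio, ties are assigned to $\Pi_2$.*

*Proof.* We have $\alpha_\nu G_1(x;U_{\nu-1})\ge G_2(x;U'_\nu)\ge\alpha'_\nu G_1(x;U_\nu)$. When $\alpha_\nu=\alpha'_\nu$, one of these two inequalities is strict. Combining them gives $G_1(x;U_0)>G_1(x;U_H)$. ∎

For the lower bounds we construct a chain of problems whose Bayes decisions are those listed in Lemma 3.2, although the first and last samples usually coincide. They coincide because the two distributions differ only in a cell that is unlikely to be observed. This last device is familiar from slow rate theorems such as [3].

**The proof of Theorem 1:**

We may assume $\kappa=\gamma/\gamma'>1$, and we allow either tie rule for each of the two ratios. The letter $C$ denotes constants depending only on $\gamma$ and $\gamma'$. Suppose that the upper limit in (2.2) is less than $\delta$.

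*Step 1. Poisson samples.* Call a pair $(u,v)$ of functions on $I$ *admissible of size* $\lambda=\int(u+v)$ if $(u/\lambda,v/\lambda)=(q_1f_1,q_2f_2)$ for a member of $\mathcal P$. If $n$ is Poisson with mean $\lambda$, then $S_1,S_2$ are independent Poisson samples with intensities $u,v$. Since $P(n<\lambda/2)\le4/\lambda$, Lemma 3.1 gives

$$E(L_n-R^*)\le5\delta\,\ell(\lambda)^{-2} \tag{3.1}$$

for both ratios and all admissible pairs of sufficiently large size.

*Step 2. The chain.* Let $K$ be a large integer and $\lambda_j=K^{1/2}\kappa^j$. Let $J$ be the first index with $\lambda_J\ge\exp(\exp\lambda_0)$. By Lemma 3.1,

$$\ell(\lambda_J)\ge e^{\sqrt K},\qquad \sum_{j<J}\frac1{\ell(\lambda_j)}\le1+\frac{T(\lambda_{J-1})-T(\lambda_0)}{\log\kappa}\le1+\frac2{\log\kappa}=:C_0. \tag{3.2}$$

Put $t_j=1/(4C_0\ell(\lambda_j))$ and $s_j=\sum_{i<j}t_i$, so that $s_J\le1/4$.

Fix a $C^\infty$ function $\phi$ with values in $[0,1]$ and compact support in the interior of $I$, equal to $1$ on a cube of volume $1/2$. We call this cube the core. Divide $I$ into $K^p$ equal cells $Q$, each with its rescaled copy $\phi_Q$ of $\phi$ and its own core. Let $b=\sum\xi_Q\phi_Q$, where the $\xi_Q$ are independent and uniform on $\{0,1\}$.

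Let $Y$ be independent of $\xi$ and uniform on the union of the cores. From now on $Q$ is the cell containing $Y$. Let $b^+$ and $b^-$ be obtained from $b$ by resetting $\xi_Q$ to $1$ and to $0$. Then:

(∗) Each of the laws of $(b^+,Y)$ and $(b^-,Y)$ has density at most $4$ with respect to the product of the law of $b$ and the uniform law on $I$.

Define

$$A_j=\lambda_j\exp(b^+-s_j),\qquad B_j=\lambda_j\exp(b^-+s_j),\qquad N=\lceil\|\phi_Q\|_\beta\rceil=O(K^\beta).$$

Form a sequence $u_0,\dots,u_H$, with $H=2J+N$, in three parts:

- It *ascends* through $A_0,\dots,A_J$. For these steps $(\alpha_\nu,\alpha'_\nu)=(\gamma,\gamma')$.
- It *crosses* through $A_J^{1-i/N}B_J^{i/N}$, $i=1,\dots,N$. For these steps $(\alpha_\nu,\alpha'_\nu)=(\gamma,\gamma)$.
- It *descends* through $B_{J-1},\dots,B_0$. For these steps $(\alpha_\nu,\alpha'_\nu)=(\gamma',\gamma)$.

Here step $\nu$ leads from $u_{\nu-1}$ to $u_\nu$. An ascending or descending step between the indices $j$ and $j+1$ has *level* $j$, and a crossing step has level $J$. Put $v_\nu=(\alpha_\nu\alpha'_\nu u_{\nu-1}u_\nu)^{1/2}$. Then

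$$\alpha_\nu u_{\nu-1}=e^{d_\nu}v_\nu,\qquad \alpha'_\nu u_\nu=e^{-d_\nu}v_\nu, \tag{3.3}$$

where $d_\nu=t_j/2$ at level $j<J$, and $d_\nu=(\phi_Q-2s_J)/(2N)$ at level $J$. In the second case $d_\nu\ge1/(4N)$ on the core of $Q$.

In all cases $\|d_\nu\|_\beta\le1$, and the intensities of a step of level $j$ lie between $\lambda_j/C$ and $C\lambda_j$. Hence, for a suitable $M_0$, the pairs $(u_{\nu-1},v_\nu)$ and $(u_\nu,v_\nu)$ are admissible, with size comparable to $\lambda_j$. For the respective ratios $\alpha_\nu$ and $\alpha'_\nu$ they satisfy $|D|\ge|d_\nu|/C$.

*Step 3. The errors.* Given $(\xi,Y)$, draw Poisson samples $U_\nu$ from $u_\nu$ and $U'_\nu$ from $v_\nu$. They are independent, except that $U_0$ and $U_H$ are maximally coupled. The intensities $u_0=A_0$ and $u_H=B_0$ agree outside $Q$, so

$$P(U_0\ne U_H)\le e\lambda_0K^{-p}\longrightarrow0\qquad(K\to\infty). \tag{3.4}$$

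Since $d_\nu(Y)>0$, the Bayes decisions at $Y$ in the $2H$ problems (3.3) are those listed in Lemma 3.2. Therefore, if $U_0=U_H$, the plug-in procedure differs from the Bayes procedure at $Y$ in at least one of these problems.

A problem of level $j<J$ is determined by $b^+$ alone or by $b^-$ alone. By (∗), (1.1) and (3.1), the probability of a wrong decision at $Y$ in such a problem is at most

$$\frac{C\delta}{t_j\,\ell(\lambda_j)^2}\le\frac{C\delta}{\ell(\lambda_j)} .$$

A problem of level $J$ is determined by $(\xi,Q)$, given which $Y$ has density $2K^p$ on the core of $Q$. The corresponding probability is at most $C\delta NK^p\ell(\lambda_J)^{-2}$. Summing over the problems and using (3.2) and (3.4), we obtain

$$1\le C\delta+C\delta N^2K^pe^{-2\sqrt K}+o(1).$$

Letting $K\to\infty$ gives $\delta\ge1/C$, which proves (2.2).

*Step 4. The other assertions.* Suppose now that the upper limit in (2.3) is less than $\delta$. As in Step 1, $E\int_I|\eta_n-\eta|\le3\delta/\ell(\lambda)$ for admissible pairs of large size $\lambda$. For each of the same $2H$ problems put

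$$\mathcal E=\min\{1,\ |\log(G_1/G_2)-r|\},$$

evaluated at $Y$, with $\mathcal E=1$ if a score vanishes. Since $|r|\le C$, we have $\mathcal E\le C|\eta_n(Y)-\eta(Y)|$.

Suppose that $U_0=U_H$ and that no score vanishes. Take the first problem of each step with a plus sign and the second with a minus sign. The signed sum of the values $\log(G_1/G_2)$ telescopes to $0$. That of the values $r$ telescopes to $\log(u_0(Y)/u_H(Y))=1$. Thus $\sum\mathcal E\ge1$ whenever $U_0=U_H$. Taking expectations as in Step 3 gives

$$1\le C\delta+C\delta NK^pe^{-\sqrt K}+o(1),$$

and (2.3) follows.

Finally, let $\hat f_1=\hat f_2$. Interchanging the groups preserves $\mathcal P$. It turns the procedure with ratio $\gamma$ into the procedure with ratio $1/\gamma$ and the opposite tie rule. The maximal excess ECM of the latter is therefore $\Delta_n(\gamma,\mathcal P)/\gamma$, and (2.4) follows from (2.2). ∎

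**The proof of Theorem 2:**

Here constants may depend on $p,\beta,M,\gamma$, and $n$ is large. Put

$$\mathcal Y_n=[T(n)-\tfrac7{10},\ z_n],\qquad \mathcal Z_n=[T(n)-\tfrac12,\ z_n].$$

By Lemma 3.1(c), for each fixed $a>0$ and all large $n$,

$$(\log n)^a\le2^{j(y)}\le n^{1/a}\qquad(y\in\mathcal Y_n). \tag{3.5}$$

By Hoeffding's inequality, outside an event of probability $O(1/n)$ we have

$$\Big|\frac{N_{S_i}(Q)}n-\int_Qq_if_i\Big|\le n^{-1/4}\qquad(i=1,2)$$

for all dyadic cubes $Q\subset I$ with $|Q|\ge n^{-1/8}$. The exceptional event is negligible for both assertions, and we work outside it. Then $n_i\ge n/(2M)$, so that

$$0\le z_n-z_{n_i}\le C/\ell(n). \tag{3.6}$$

Let $h_i,V_i$ be computed from $S_i$. For $x\in I$ and $y\in\mathcal Y_n$, the quantity $e^{h_i(y)}/n$ is within $2n^{-1/8}$ of the mean of $q_if_i$ over $Q_{j(y)}(x)$. The ratio of these two means lies between the extreme values of $e^r$ on that cube. Hence, by (3.5),

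$$|h_i(y)-\log n|\le\log(2M),$$

$$|h_1(y)-h_2(y)-r(x)|\le C2^{-j(y)\min(\beta,1)}+Cn^{-1/8}\le\ell(n)^{-2}.$$

It follows that on $\mathcal Z_n$ each $V_i$ is Lipschitz with constant $\Lambda_0=10\log(2M)$, and

$$|V_1(z)-V_2(z)-r(x)|\le\ell(n)^{-2}. \tag{3.7}$$

(i) By (3.6) and (3.7),

$$|\log(G_1/G_2)-r|=|V_1(z_{n_1})-V_2(z_{n_2})-r|\le C/\ell(n)$$

throughout $I$. Hence $|\eta_n-\eta|\le C/\ell(n)$.

(ii) We modify the score so that the difference between $z_{n_1}$ and $z_{n_2}$ matters only on a set of volume $O(1/\ell(n))$. The construction was suggested by the compression waves of Michor and Mumford [10].

Choose disjoint infinite sets $E_0,E_1,\dots$ of positive integers with $\min E_i>j(i+1)$. Let $\omega_i(x)\in[0,1]$ be the number whose binary digits are those of the first coordinate of $x$ in the positions $E_i$. Let $\omega(z,x)$ interpolate linearly between the values $\omega_i(x)$ at $z=i$, and equal $\omega_0(x)$ for $z<0$. It is $1$-Lipschitz in $z$. If $z\ge0$ and $x$ is uniform on a dyadic cube of side $2^{-j(z)}$, then $\omega(z,x)$ is a convex combination of two independent uniform variables. So it has density at most $2$.

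Put $d=|\log\gamma|$ and $\Lambda=\Lambda_0+1+5d$. For a sample of size $m\ge1$ define

$$W(z)=V(z)+\omega(z,x)+\Lambda z,\qquad k=\lfloor W(z_m)/d\rfloor .$$

Let $\zeta$ be the largest $z\in[z_m-\frac15,z_m]$ with $W(z)\le kd$, or $z_m-\frac15$ if there is none. The estimator is $G/m$, where

$$G=\exp\Big\{d\Big(k+\frac1{1+e^{\zeta}}\Big)\Big\}.$$

Thus scores are compared first by $k$, and for equal $k$ the smaller $\zeta$ wins.

Multiplying $G_1$ by $\gamma$ has the same effect as adding $\log\gamma=\pm d$ to $W_1$. We make this replacement and put $t(x)=r(x)+\log\gamma$. Then $D$ has the sign of $t$, and $|D|\le C|t|$. On $\mathcal Z_n$ both $W_i$ increase with slopes in $[5d,2\Lambda]$, and $|W_1-W_2-t(x)|\le\ell(n)^{-2}$. In particular $\zeta_i\in\mathcal Z_n$ and $W_i(\zeta_i)=k_id$.

The points with $|t(x)|\le\ell(n)^{-2}$ contribute $O(\ell(n)^{-2})$ to (1.1). Suppose that $t(x)>\ell(n)^{-2}$, so that $W_1>W_2$ on $\mathcal Z_n$. If $k_1>k_2$, the decision is correct. If $k_1=k_2$, then $\zeta_1<\zeta_2$, and it is again correct. A wrong decision therefore requires $W_1(z_{n_1})<k_2d\le W_2(z_{n_2})$. By (3.6) this implies

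$$W_1(z_n)-C/\ell(n)\le k_2d\le W_2(z_n)\le W_1(z_n)-t(x)+\ell(n)^{-2}.$$

The case $t(x)<-\ell(n)^{-2}$ is symmetric. In both cases a wrong decision forces $|t(x)|\le C/\ell(n)$, and forces one of the $W_i(z_n)$ to lie within $C/\ell(n)$ of a multiple of $d$.

On each dyadic cube of side $2^{-j(z_n)}$, the function $V_i(z_n)$ is constant in $x$, while $\omega(z_n,x)$ has density at most $2$ on $[0,1]$. So these wrong decisions occupy a volume $O(1/\ell(n))$, on which $|D|=O(1/\ell(n))$. Now (1.1) gives the result. ∎

**The proof of Theorem 3:**

The quantity $c_iG_i$ is the same constant multiple of $a_i^{-2\beta-p}$ for both groups. So $g(x)=1$ if and only if $a_1\le a_2$.

Fix $x\in I$. Put $t=r(x)+\log\gamma$ and $Z_i=c_iN_{S_i}(B(x,\rho))$. For $\rho\le1$ the means $m_i=EZ_i$ are comparable to $n\rho^p$, uniformly on $I$ and $\mathcal P$. For large $n$, choose $\rho$ so that

$$(m_1m_2)^{1/2}=\rho^{-2\beta}=:k.$$

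Then $\rho$ is comparable to $n^{-1/(2\beta+p)}$.

If $t\ge2M\rho^\beta$, then $m_1/m_2\ge e^{t/2}$, so $m_1\ge ke^{t/4}$ and $m_2\le ke^{-t/4}$. The event $Z_1\ge k>Z_2$ implies $a_1\le\rho<a_2$, and hence a correct decision. Since $\operatorname{var}Z_i\le Ck$ and $t$ is bounded, Chebyshev's inequality bounds the probability of a wrong decision by $C/(kt^2)$. The same holds for $t\le-2M\rho^\beta$. In every case

$$|D(x)|\,P(g(x)\ne\theta^*(x))\le C\rho^\beta .$$

Integrating over $I$ completes the proof. ∎

**The proof of Theorem 4:**

Let $\delta$ be the left side of (2.7), with either tie rule for each ratio, and assume $\kappa=\gamma/\gamma'>1$. In the lower bound, constants depend only on $p,\gamma,\gamma'$. We use the chain of Theorem 1, but lower an intensity by spreading the sample out, keeping its size fixed.

The cells are now the unit lattice cubes of $R^p$. The point $Y$ is uniform on the cores inside a dyadic cube $\Omega$, larger than the cells and than all the dyadic cubes used below. Then (∗) holds with $\Omega$ in place of $I$. Let $J$ be the least integer with $\kappa^J\ge10n$, and take

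$$\lambda_j=\kappa^{j-J},\qquad t_j=\frac1{4J},\qquad N=1.$$

Define $u_\nu,v_\nu,\alpha_\nu,\alpha'_\nu$ by the same formulas as before. Each $u_\nu$ and $v_\nu$ has the form $\tau e^{\tilde b}$, where $\tau$ is a nonrandom number and $\tilde b$ is $b^+$, $b^-$ or their mean. Replace it by the probability density

$$\tau e^{\tilde b(x)}\,w((x-z)/\sigma), \tag{3.8}$$

with $z$ and $\sigma$ chosen as follows. Put $\sigma_\tau=(e\tau\int w)^{-1/p}$. Take the largest dyadic cube containing $Y$ whose diameter is at most $\sigma_\tau$, and let $z$ be its center. The integral of (3.8) is continuous and strictly increasing in $\sigma$, and we choose $\sigma$ to make it $1$. Since $0\le\tilde b\le1$, we have $\sigma_\tau\le\sigma\le e^{1/p}\sigma_\tau$. In particular the factor $w$ equals $1$ on this dyadic cube.

Consider one of the $2H$ problems, with $q_1=q_2=1/2$. Its two scales $\sigma$ are comparable, and its two centers are within $C\sigma$ of each other. The function $\log w$ is Lipschitz. At levels below $J$ the factors $e^{\tilde b}$ cancel in $r$. At level $J$ they leave the term $\pm\phi_Q/2$, and there $\sigma$ is comparable to $1$. Hence every problem belongs to $\mathcal Q$ if $M_1$ is large.

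Let $F$ be the smaller of the two dyadic cubes of the problem. Then (3.3) still holds on $F$, and $|D|\ge|d_\nu|/(C|F|)$ there.

Let $m$ be binomial $(n,1/2)$, independent of $(\xi,Y)$. Draw every $U_\nu$ with size $m$ and every $U'_\nu$ with size $n-m$. The samples are conditionally independent, except that $U_0$ and $U_H$ are maximally coupled. Each problem then has a training sample with the correct law.

The two end densities have the same $\tau=\lambda_0$ and the same $z$, and the first has the smaller $\sigma$. So the first can exceed the second only on $Q$, and their total variation distance is at most $e\lambda_0$. Thus

$$P(U_0\ne U_H)\le en\lambda_0<1/2.$$

A problem of level below $J$ is determined by $(b^+,F)$ or by $(b^-,F)$. By (1.1), the probability of a wrong decision, averaged over $F$, is at most $CJ\delta$. Averaging over the cubes $F\subset\Omega$ and using (∗), we get a bound of the same form at $Y$.

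A problem of level $J$ is determined by $(\xi,Q,F)$. The integral of its error probability over the part of $F$ in the core of $Q$ is at most $C\delta$. There are at most $C|\Omega|$ intersecting pairs $(Q,F)$, and $Y$ has density at most $2/|\Omega|$. So its error probability at $Y$ is at most $C\delta$.

Lemma 3.2 now gives $1/2\le CJ^2\delta$, which proves (2.7). The case $\hat f_1=\hat f_2$ follows by interchanging the groups, as before.

For the vote, constants may also depend on $M$, and by invariance we may take $z=0$ and $\sigma=1$. Let $\hat\eta(x)$ be the proportion from $\Pi_1$ among the $k$ nearest neighbors of $x$. The vote chooses $\Pi_1$ when $\gamma\hat\eta\ge1-\hat\eta$, so its mean excess ECM is at most $(1+\gamma)E|\hat\eta(X)-\eta(X)|$.

Put $\rho=n^{-1/(4p+4)}$. We have $P(\|X\|>1/\rho)\le C\rho$. If $\|x\|\le1/\rho$, the expected number of observations in $B(x,\rho)$ is at least $n\rho^{2p+1}/C=\sqrt n/(C\rho)$. By Chebyshev's inequality, fewer than $k$ fall there with probability $O(\rho)$. Since $\eta$ is $M$-Lipschitz,

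$$E|\hat\eta(X)-\eta(X)|\le k^{-1/2}+M\rho+O(\rho)=O(\rho).\qquad∎$$

**The proof of Theorem 5:**

(i) Let $\mu=q_1\mu_1+q_2\mu_2$ and $\eta=q_1\,d\mu_1/d\mu$. For $\mu$-a.e. $x$,

$$\frac{q_1\mu_1(Q_j(x))}{\mu(Q_j(x))}\longrightarrow\eta(x),\qquad \inf_{j\ge0}2^{pj}\mu(Q_j(x))>0 .$$

The first statement is martingale convergence. For the second, note that within a unit cube the maximal dyadic cubes with $\mu(Q)<\varepsilon|Q|$ have total mass at most $\varepsilon$.

Fix such an $x$. By (3.5), the cubes $Q_{j(y)}(x)$ with $y\in\mathcal Y_n$ have mass at least $c(x)n^{-1/8}$ for some $c(x)>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for large $n$, each $N_{S_i}/n$ is within $n^{-1/4}$ of $q_i\mu_i$ on all these cubes. Therefore, a.s. and uniformly in $y\in\mathcal Y_n$,

$$h_1(y)-h_2(y)\longrightarrow\log\frac{\eta(x)}{1-\eta(x)}\in[-\infty,\infty].$$

The difference $V_1(z_n)-V_2(z_n)$ has the same limit.

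Now $0\le h_i\le C\log n$ on $\mathcal Y_n$, and (3.6) holds a.s. for large $n$ because $n_i/n\to q_i$. By Lemma 3.1(a),

$$|V_i(z_{n_i})-V_i(z_n)|\le C\log n/\ell(n)\longrightarrow0 .$$

Thus $\eta_n(x)\to\eta(x)$ a.s. Since $L_n-R^*\le(1+\gamma)\int|\eta_n-\eta|\,d\mu$, Fubini's theorem and dominated convergence give the assertion.

(ii) Suppose that convergence holds for all $\mu_1,\mu_2$. We work on a coordinate axis. For every dyadic interval in $[0,1)$, let an independent fair coin choose the half that receives $3/4$ of its mass. This defines a random probability measure $\mu$. Given $\mu$, draw $Y$ from $\mu$.

For an integer $j$, let $\mu'$ be obtained by reversing the coin of the interval $Q$ of length $2^{-j}$ that contains $Y$. A reversal preserves the law of the coins and changes the measure by a factor at most $3$. So, for every $j$, the law of $(\mu',Y)$ has density at most $3$ with respect to that of $(\mu,Y)$. Let $\mathcal H$ be the event that $Y$ lies in the heavy half of $Q$. It has probability $3/4$, and $\mu=3\mu'$ on that half.

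Write $[s\mu]$ for the distribution made of $s\mu$ and a uniform mass $1-s$ on $[2,3]$. Put $\gamma_0=\gamma q_1/q_2$, and fix $s>0$ with $2s\max(1,\gamma_0)\le1$. Draw samples

$$U_0\sim[s\mu],\quad U'_1\sim[0.9\gamma_0s\mu],\quad U_1\sim[2s\mu'],\quad U'_2\sim[1.5\gamma_0s\mu'],\quad U_2\sim[s\mu'].$$

Here $U_0,U_2$ have size $m$ and are maximally coupled. The other three have size $m'$ and are drawn independently. On $\mathcal H$, the Bayes decisions at $Y$ for

$$(U_0,U'_1),\qquad(U_1,U'_1),\qquad(U_1,U'_2),\qquad(U_2,U'_2)$$

are $1,2,1,2$, and each is taken with a fixed positive margin. If the procedure reproduces all four, then $\hat f_1(Y;U_0)>\hat f_1(Y;U_2)$, as in Lemma 3.2, and so $U_0\ne U_2$.

We choose $m$, $j$ and $m'$ in this order. By the hypothesis, dominated convergence and the density bound, there is an $m$ such that the first and last decisions are each wrong with probability below $1/10$, for all $m'\ge m$ and all $j$. Next take $j$ so large that

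$$P(U_0\ne U_2)\le m(3/4)^j<1/10.$$

There are now only $2^j$ possible intervals $Q$. So the hypothesis and dominated convergence give an $m'\ge m$ for which each of the two middle decisions is wrong on $\mathcal H$ with probability below $1/10$. Then $3/4=P(\mathcal H)\le5/10$, a contradiction. ∎

Theorems 1 and 4 are worst-case statements, and the unfavorable distribution may change with $n$. They do not conflict with the almost sure optimality obtained in [8] for each fixed pair of densities. We have not determined the slowest rate that a single fixed member of $\mathcal P$ can force, nor whether the order in (2.7) is attained.

## References

[1] J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, Ann. Statist., **35** (2007), 608–633.

[2] J. L. Bentley and A. C.-C. Yao, An almost optimal algorithm for unbounded searching, Inform. Process. Lett., **5** (1976), 82–87.

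[3] L. Devroye, On arbitrarily slow rates of global convergence in density estimation, Z. Wahrsch. Verw. Gebiete, **62** (1983), 475–483.

[4] L. Devroye and L. Györfi, Nonparametric Density Estimation: The $L_1$ View, Wiley, New York, 1985.

[5] P. Hall and K.-H. Kang, Bandwidth choice for nonparametric classification, Ann. Statist., **33** (2005), 284–306.

[6] J. E. Kelsall and P. J. Diggle, Kernel estimation of relative risk, Bernoulli, **1** (1995), 3–16.

[7] S. Kpotufe, Lipschitz density-ratios, structured data, and data-driven tuning, Proc. Mach. Learn. Res., **54** (2017), 1320–1328.

[8] Z. Li, An asymptotic optimality of the discriminant procedure based on a nearest neighbor density estimator, Hiroshima Math. J., **22** (1992), 649–655.

[9] J. S. Marron, Optimal rates of convergence to Bayes risk in nonparametric discrimination, Ann. Statist., **11** (1983), 1142–1155.

[10] P. W. Michor and D. Mumford, Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms, Doc. Math., **10** (2005), 217–245.

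[11] C. J. Stone, Consistent nonparametric regression, Ann. Statist., **5** (1977), 595–620.

[12] M. Sugiyama, T. Suzuki and T. Kanamori, Density Ratio Estimation in Machine Learning, Cambridge Univ. Press, Cambridge, 2012.

[13] V. N. Vapnik, Statistical Learning Theory, Wiley, New York, 1998.

[14] C. T. Wolverton and T. J. Wagner, Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Inform. Theory, **15** (1969), 258–265.

[15] Y. Yang, Minimax nonparametric classification, Part I: Rates of convergence, IEEE Trans. Inform. Theory, **45** (1999), 2271–2284.
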